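# Optimal Quantization of Two-Layer Neural Networks: Exact Information-Theoretic Limits and Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

Neural networks are compressed by removing neurons and by rounding weights, but exact limits of compression have mostly been confined to linear models and surrogate losses. We determine the limit for two-layer networks with $m$ neurons in dimension $d$, stored with $B$ bits per weight. For Gaussian inputs, random neuron directions, any square-integrable activation and $d^{\ell-1}\ll m\ll d^{\ell}$, we compute the exact asymptotic mean-square error of the best code. An optimal code stores the polynomial part of degree at most $\ell$, prunes neurons by magnitude, quantizes the others separately and smooths their activation. Surviving neurons never receive less than a threshold precision. For ReLU, this is about one bit per weight when $m\ll d$ and about two bits when $d\ll m\ll d^3$.

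We also treat worst-case ReLU networks and inputs. At polynomial width, the minimax uniform error has order $(4^B-1)^{-1/2}$, and a linear-time algorithm attains it. This removes a factor $\sqrt m$ from the bound of Saha, Pilanci and Goldsmith and supplies a matching lower bound.

## 1 Introduction

The memory occupied by a network is its number of weights times the number of bits per weight. Pruning reduces the first factor and quantization reduces the second. One would like to know how to combine them, and whether an entirely different code could do better. For well-conditioned linear regression, Saha, Pilanci and Goldsmith [1] showed that $B$ bits per coordinate cost an excess risk of order $4^{-B}$. For two-layer ReLU networks they obtained only an upper bound.

We study the **two-layer network**
$$
f_W(x)=\frac1{\sqrt m}\sum_{j=1}^m a_j\,\sigma(w_j^\top x),\qquad x\sim\mathcal N(0,I_d). \tag{NET}
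$$
The rows $w_j$ of $W$ are independent uniform unit vectors. The output weights satisfy $|a_j|\le1$, and the empirical law of $|a_j|$ converges to a law $\rho$. Expand $\sigma=\sum_k\hat\sigma_kh_k$ in orthonormal Hermite polynomials, put $c_k=\hat\sigma_k^2$, and assume $\sum_kc_k<\infty$. Define
$$
\Delta_\ell(b)=\sum_{k>\ell}c_k\big[1-(1-4^{-b})^k\big].
$$

Our main result, Theorems 1 and 3 together, concerns a fixed integer $\ell\ge1$ and widths $d^{\ell-1}\ll m\ll d^\ell$. As $d\to\infty$, the smallest mean-square error attainable with $mdB$ bits converges to the **distortion–rate function**
$$
\mathcal D_\ell(B)=\inf\big\{\mathbb E[a^2\Delta_\ell(b)]\;:\;a\sim\rho,\ b\ge0,\ \mathbb E\,b\le B\big\}. \tag{DR}
$$
The infimum is over joint laws of $(a,b)$, where $b$ is the precision given to a neuron of output weight $a$. Components of degree at most $\ell$ are asymptotically free. For the remaining components, no code improves on describing neurons one at a time.

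We set up the coding problem in §2. Lower bounds for mean-square and uniform error are in §3, and matching algorithms are in §4. In §5 we evaluate (DR) for ReLU. All proofs are in the appendices.

### 1.1 Significance and Related Work

Exact limits are known for Gaussian sequence models [2] and for linear regression with Gaussian weights [3]. Recent theory for language-model quantization treats a linear layer under a quadratic loss [4, 5]. Isik, Weissman and No [6] derive pruning from a Laplacian model with a distortion measured on the weights. Jeon and Van Roy [7] give upper bounds on the rate–distortion function of random networks.

To our knowledge, (DR) is the first exact distortion–rate function for wide nonlinear networks in which the error is measured on the function and the code is unrestricted. Its threshold precision is invisible to a local quadratic approximation of the loss. A preferred precision at fixed model size has also been observed experimentally [8], in networks far more complex than ours.

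Sharp entropy exponents for shallow networks are known in fixed dimension, with constants that depend on $d$ [9]; see also [10]. Covering numbers for given architectures are studied in [11, 12]. Theorems 2 and 4 determine the uniform error jointly in $m$, $d$ and $B$, without logarithmic losses.

Several ideas have precedents:

- Separating low and high degrees at polynomial scales appears in the analysis of kernel methods [13].
- Overlaps between posterior samples are standard for committee machines [14].
- Lemma 1 is related to concentration of random tensors [15], and Lemma 2 is a variant of pinning [16].
- The use of Walsh coefficients in Theorem 2 follows the subspace-sketch bounds of [17].
- Theorem 4 combines Maurey sampling [18] with randomized telescoping [19]. Unbiased short descriptions of networks appear in [20].

## 2 Network Quantization as a Coding Problem

### 2.1 Encoders and Decoders

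**Definition 1.** An $(m,d,B)$-**network code** consists of an encoder, which maps a network to one of at most $2^{mdB}$ messages $M$, and a decoder, which maps $M$ to a function $\hat f$ on $\mathbb R^d$.

The function $\hat f$ need not be a network, and computation is unrestricted. In (NET), both sides know the output weights. Sending them to accuracy $1/m$ would take only $O(m\log m)=o(md)$ bits.

### 2.2 Two Risks for Comparing Network Codes

The **mean-square risk** for (NET) is
$$
\mathcal R(B)=\inf_{\text{codes}}\ \mathbb E_W\mathbb E_x\big(f_W(x)-\hat f(x)\big)^2 .
$$
For the worst case we use the class considered in [1],
$$
\mathcal F_m=\Big\{x\mapsto\sum_{j=1}^m s_j(w_j^\top x)_+\;:\;s_j\in\{\pm1\},\ \|W\|_F\le1\Big\}.
$$
Its **minimax uniform error** is
$$
\mathcal E_m(B)=\inf_{\text{codes}}\ \sup_{f\in\mathcal F_m}\ \sup_{\|x\|\le1}|f(x)-\hat f(x)| .
$$

Information is measured in nats. The symbol $\|\cdot\|$ denotes the Euclidean, operator or Gaussian $L^2$ norm, as appropriate. The matrix $W_S$ consists of the rows of $W$ indexed by $S$.

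## 3 Lower Bounds for the Risks

### 3.1 Mean-Square Risk

The difficulty is that a code can mix neurons arbitrarily. Two observations overcome it.

1. The variance explained by a message equals the expected inner product of two independent posterior samples of the network. Above degree $\ell$, this inner product is governed by a sparse matrix of neuron overlaps. When $m\ll d$, the full overlap matrix is small enough to use.
2. After revealing $o(md)$ more information, this matrix is determined by the posterior means. A spectral inequality then shows that a diagonal matrix gives the best return for its information cost.

Assume $m\to\infty$ and $m=o(d^\ell)$. Fix $L>\ell$ and put $\xi(t)=\sum_{k=\ell+1}^Lc_kt^k$. Let $F_W$ be the projection of $f_W-\mathbb E_Wf_W$ onto Hermite degrees $\ell+1,\dots,L$, and let $\pi$ be the law of $W$.

If $\ell=1$, set $\eta=0$ and $n=m$. If $\ell\ge2$, fix $\eta\in(0,1)$ and set $n=\min\{m,\lfloor\sqrt d\rfloor\}$. In both cases $n\ln(em/n)=o(d)$. The soft threshold $\tau(t)=\operatorname{sign}(t)(|t|-\eta)_+$ acts entrywise.

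**Lemma 1.** There are sets $\mathcal G$ with $\pi(\mathcal G)\to1$ and numbers $\delta\to0$ such that all $W,W'\in\mathcal G$ satisfy
$$
\|W_SW_S^\top-I\|\le\delta\qquad\text{for all }|S|\le n, \tag{1}
$$
$$
\Big|\langle F_W,F_{W'}\rangle-\frac1m\sum_{i,j}a_ia_j\,\xi\big(\tau(w_i^\top w_j')\big)\Big|\le C\eta+\delta. \tag{2}
$$
The constant $C$ depends only on $\xi$.

**Lemma 2.** Let $W$ be a random element of $\mathcal G$ and let $M$ be any random variable. There is a random variable $M^*$ that determines $M$ and satisfies $I(W;M^*)\le I(W;M)+o(md)$, with the following property. If $\bar W=\mathbb E[W\mid M^*]$ and $W'$ is a conditionally independent copy of $W$ given $M^*$, then
$$
\mathbb E\big\|\tau(WW'^\top)-\tau(\bar W\bar W^\top)\big\|_F^2=o(m).
$$

**Lemma 3.** Fix $\lambda>0$ and let $V(a)=\max_{0\le q<1}\{a^2\xi(q)+\lambda\ln(1-q)\}$. Let $\nu$ be a probability law on $\mathcal G$ with mean $\bar W$, and let $r_j$ be the norm of row $j$ of $\tau(\bar W\bar W^\top)$. Then, uniformly in $\nu$,
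$$
\sum_ja_j^2\,\xi(r_j)\le\sum_jV(a_j)+\frac{2\lambda}{d}\,\mathrm{KL}(\nu\|\pi)+o(m).
$$

These lemmas are proved in Appendices A–C and combined in Appendix D.

**Theorem 1.** Fix $B>0$ and $\ell\ge1$. If $m\to\infty$ and $m=o(d^\ell)$, then
$$
\liminf_{d\to\infty}\mathcal R(B)\ge\mathcal D_\ell(B).
$$

To interpret (DR), attach a price $\mu>0$ to each bit, so that a neuron minimizes $a^2\Delta_\ell(b)+\mu b$. Suppose $\Delta_\ell\not\equiv0$, and let $G(b)=\Delta_\ell(0)-\Delta_\ell(b)$. Define the **threshold precision** $B_{\rm thr}$ as the smallest maximizer of $G(b)/b$. It is positive and finite, because $G$ is bounded and $G(b)=O(b^2)$ near zero.

**Corollary 1.** Every minimizer of $a^2\Delta_\ell(b)+\mu b$ is either $0$ or at least $B_{\rm thr}$. It is $0$ if $a^2<\mu B_{\rm thr}/G(B_{\rm thr})$, and positive if the reverse strict inequality holds. For ReLU with $|a_j|=1$,
$$
\mathcal D_\ell(B)=\begin{cases}\Delta_\ell(0)-\dfrac{B}{B_{\rm thr}}\,G(B_{\rm thr}),&B\le B_{\rm thr},\\[2mm] \Delta_\ell(B),&B\ge B_{\rm thr}.\end{cases}
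$$

Thus, below the threshold, one should keep a fraction $B/B_{\rm thr}$ of the neurons at precision $B_{\rm thr}$. The proof is in Appendix E.

### 3.2 Uniform Error

For uniform error, we reserve a few input coordinates to switch neurons on and off. The output is then almost linear in the remaining weights, and a volume argument applies (Appendix F).

**Theorem 2.** For every $\alpha\ge1$ there are $c_\alpha>0$ and $d_\alpha$ such that, if $d\ge d_\alpha$, $m\le d^\alpha$ and $1/m\le B\le\sqrt d$, then
$$
\mathcal E_m(B)\ge c_\alpha(4^B-1)^{-1/2}.
$$

## 4 Algorithms for Quantizing Two-Layer Networks

We give one algorithm for each risk. Table 1 compares them with the lower bounds.

| Code | Risk | Guarantee | Encoding operations |
|---|---|---|---|
| PQS (§4.1) | mean square | $\mathcal D_\ell(B)+\varepsilon$ | $O_\varepsilon(md^\ell)$ |
| Lower bound (Theorem 1) | mean square | $\mathcal D_\ell(B)-o(1)$ | – |
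| Democratic quantization [1] | uniform | $C\sqrt m\,2^{-B}$ | $O(m^2d^2)$ |
| MLR (§4.2) | uniform | $C(4^B-1)^{-1/2}$ | $O(md)$ |
| Lower bound (Theorem 2) | uniform | $c_\alpha(4^B-1)^{-1/2}$ | – |

*Table 1: Network codes and lower bounds.*

Both algorithms use **Rice coding**. For $R\ge1$, a vector $u\in\mathbb Z^N$ with $\|u\|\le R\sqrt N$ fits in $N(\log_2R+4)$ bits. For each entry, write its sign, its lowest $\lceil\log_2R\rceil$ binary digits, and the remaining quotient in unary. The quotients sum to at most $\|u\|_1/R\le N$.

### 4.1 Prune, Quantize and Smooth (PQS)

**Encoding the polynomial part.** Round and store the Hermite coefficients of $f_W-\mathbb Ef_W$ of degree at most $\ell$. There are $O(d^\ell)=o(md)$ of them.

**Encoding the neurons.** Choose precisions $b_j$ according to (DR). Discard the neurons with $b_j=0$. Apply a Gaussian block quantizer of rate close to $b_j$ to each other neuron. After normalization, this gives a unit vector $\hat w_j$ with $w_j^\top\hat w_j\approx\sqrt{q_j}$, where $q_j\approx1-4^{-b_j}$.

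**Getting the quantized network.** Define the smoothed activation $\sigma_q=\sum_{k>\ell}q^{k/2}\hat\sigma_kh_k$. Return
$$
\hat f(x)=\hat p(x)+\frac1{\sqrt m}\sum_ja_j\,\sigma_{q_j}(\hat w_j^\top x)+f_0(x).
$$
Here $\hat p$ is the stored polynomial, and $f_0$ is a fixed centering function that does not depend on $W$.

**Theorem 3.** Fix $B>0$ and $\ell\ge1$. If $m/d^{\ell-1}\to\infty$, then PQS gives $\limsup_{d\to\infty}\mathcal R(B)\le\mathcal D_\ell(B)$. Consequently,
$$
\lim_{d\to\infty}\mathcal R(B)=\mathcal D_\ell(B)\qquad\text{whenever }d^{\ell-1}\ll m\ll d^\ell .
$$

The proof is in Appendix G.

**Remark.** Uniform directions are also least favorable. Give the output weights independent random signs, allow shared randomness, and take the worst case over all unit vectors $w_1,\dots,w_m$. The minimax risk has the same limit (Appendix G).

### 4.2 Multilevel Rounding (MLR)

Unbiased rounding of weights gives a biased ReLU output, and the biases can add over neurons. MLR cancels them by storing a few random neurons more precisely.

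**Encoding the weights.** For $B\ge23$, put $h=2^{23-B}/\sqrt{md}$. Let $w_j^{(i)}$ be an unbiased random rounding of $w_j$ to the grid $2^{-i}h\mathbb Z^d$, independently across coordinates, neurons and levels $i\ge0$. Draw independent depths $N_j$ with $\mathbb P(N_j\ge i)=2^{-i}$. Store $s_j$, $N_j$, $w_j^{(0)}$ and the increments $w_j^{(i)}-w_j^{(i-1)}$ for $1\le i\le N_j$.

**Getting the quantized network.** Return
$$
\hat f(x)=\sum_js_j\Big\{(x^\top w_j^{(0)})_++\sum_{i=1}^{N_j}2^i\big[(x^\top w_j^{(i)})_+-(x^\top w_j^{(i-1)})_+\big]\Big\}.
$$
For $B<23$, first sample $\lfloor Bm/23\rfloor$ neurons with probabilities proportional to their norms, and reweight them.

**Theorem 4.** There is a universal constant $C$ with the following property. For all $m,d\ge1$, $B>0$ and $f\in\mathcal F_m$, with probability at least $1/4$, MLR uses at most $mdB$ bits and returns a ReLU network of width at most $5m$ with uniform error at most $C(4^B-1)^{-1/2}$. Hence
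$$
\mathcal E_m(B)\le C(4^B-1)^{-1/2}.
$$

The proof is in Appendix H. In the range of Theorem 2, uniform error $\varepsilon\le1$ therefore requires $\log_2(1/\varepsilon)\pm O_\alpha(1)$ bits per weight. The additional $\frac12\log_2m$ bits in [1] are unnecessary.

## 5 Numerical Evaluation

For ReLU, the arc-cosine kernel formula gives
$$
\sum_kc_kq^k=\frac q4+\frac{\sqrt{1-q^2}+q\arcsin q}{2\pi}. \tag{3}
$$
Odd coefficients beyond the first vanish, so $\mathcal D_2=\mathcal D_3$, $\mathcal D_4=\mathcal D_5$, and so on. Theorems 1 and 3 therefore also match at $m\asymp d^2,d^4,\dots$. Table 2 gives rounded values computed from (3).

| Width | $\Delta_\ell(0)$ | $B_{\rm thr}$ | $\Delta_\ell(B_{\rm thr})$ |
|---|---|---|---|
| $1\ll m\ll d$ | 0.091 | 0.98 | 0.044 |
| $d\ll m\ll d^3$ | 0.011 | 2.0 | 0.0036 |
| $d^3\ll m\ll d^5$ | 0.0046 | 2.5 | 0.0012 |

*Table 2: Threshold precision for ReLU networks.*

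## 6 Conclusions

We found the exact distortion–rate function of wide random two-layer networks, and the order of the minimax uniform error for ReLU networks. In mean square, magnitude pruning and separate quantization of neurons are optimal among all codes, once the activation is smoothed and the low-degree part is stored.

The exact formula leaves out the critical widths $m\asymp d^{k-1}$ with $c_k>0$, including $m\asymp d$ for ReLU. There our theorems place the risk between the two neighboring curves. Deeper networks, and the combination with learning from noisy data, also remain open.

## Appendix A. Proof of Lemma 1: Reduction to Large Overlaps

**Near-orthogonality.** Write $w_j=z_j/\|z_j\|$, where the rows of $Z$ are independent $\mathcal N(0,I_d/d)$ vectors. For $|S|\le n$ and $0<t<1$, the standard net argument [21] gives
$$
\mathbb P\big(\|Z_SZ_S^\top-I\|>t\big)\le2\cdot9^ne^{-ct^2d}.
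$$
Since $n\ln(em/n)=o(d)$, a union bound makes all these norms $o(1)$ with probability tending to one. Taking $|S|=1$ shows that $\|z_j\|\to1$ uniformly. This proves (1).

We will repeatedly use the following fact, valid for large $d$.

**Sparsity fact.** Suppose $\|U_S\|^2\le2$ for all $|S|\le n$, and let $\|v\|\le1$. Then $\|\tau(Uv)\|^2\le2$. If $\ell\ge2$, at most $2/\eta^2$ entries of $Uv$ exceed $\eta$ in modulus, and their squares sum to at most $2$.

For $\ell=1$ this is immediate. For $\ell\ge2$, a set of $\lfloor2/\eta^2\rfloor+1$ such entries would violate the hypothesis. The fact applies to any matrix satisfying (1), and by convexity to any average of such matrices.

**The inner product.** For unit vectors $w,v$, we have
$$
\mathbb E_x\big[h_k(w^\top x)h_{k'}(v^\top x)\big]=\mathbf 1\{k=k'\}(w^\top v)^k .
$$
Let $\bar\xi=\mathbb E\,\xi(v^\top w_1)$, which does not depend on $v$. Then
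$$
\langle F_W,F_{W'}\rangle=\frac1m\sum_{i,j}a_ia_j\big(\xi(w_i^\top w'_j)-\bar\xi\big).
$$
If $\ell=1$, then $\tau$ is the identity and $m\bar\xi=O(m/d)\to0$, which proves (2).

Let $\ell\ge2$. It suffices to show, for each fixed $k\ge\ell+1\ge3$, that with probability tending to one
$$
\sup_{\|v\|=1}\Big|\sum_ja_j\big[(v^\top w_j)^k-\mathbb E(v^\top w_j)^k-\tau(v^\top w_j)^k\big]\Big|\le C\eta+o(1). \tag{4}
$$
Let $\psi(t)=t-\tau(t)$, which clips $t$ to $[-\eta,\eta]$. For $|t|\le1$,
$$
|t^k-\tau(t)^k-\psi(t)^k|\le2^k\eta\,t^2\,\mathbf 1\{|t|>\eta\}.
$$
By the sparsity fact, these terms contribute at most $2^{k+1}\eta$ to (4). Replacing $\mathbb E(v^\top w_j)^k$ by $\mathbb E\,\psi(v^\top w_j)^k$ costs at most $2m\,\mathbb P(|v^\top w_1|>\eta)\to0$. It remains to bound
$$
H_v=\sum_ja_j\big[\psi(v^\top w_j)^k-\mathbb E\,\psi(v^\top w_j)^k\big].
$$

Fix distinct unit vectors $v,v'$ and put $u=(v-v')/\|v-v'\|$. For a uniform unit vector $w$, let
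$$
Y=\max\{|v^\top w|,|v'^\top w|,|u^\top w|\},\qquad X=Y\min\{\eta,Y\}^{k-1}.
$$
Then $|\psi(v^\top w)^k-\psi(v'^\top w)^k|\le k\|v-v'\|X$ and $|\psi(v^\top w)|^k\le X$.

We have $X\le Y^k$, $X\le\eta Y^2$, and $\mathbb EY^r\le3(r/d)^{r/2}$ for $r\ge2$. For integers $p\ge2$ this gives
$$
\mathbb EX^p\le\eta^{p-2}\,\mathbb EY^{2k+2p-4}\le p!\,Cd^{-k}(C\eta/d)^{p-2},
$$
where $C$ depends only on $k$. By Bernstein's inequality, with probability at least $1-2e^{-t}$,
$$
|H_v-H_{v'}|\le C\|v-v'\|\big(\sqrt{tm/d^k}+t\eta/d\big).
$$
The same bound holds for $|H_v|$ without the factor $\|v-v'\|$.

Chain along $2^{-i}$-nets of the sphere, which have at most $(3\cdot2^i)^d$ points. Take $t=C(i+1)d$ at level $i$. With probability at least $1-e^{-d}$,
$$
\sup_v|H_v|\le C\big(\sqrt{m/d^{k-1}}+\eta\big).
$$
Since $m=o(d^{k-1})$, this proves (4). ∎

## Appendix B. Proof of Lemma 2: Fixing the Overlaps with Little Information

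Put $\Lambda=\ln\big(2\binom mn5^n\big)=o(d)$. Choose $T\to\infty$ with $T\Lambda=o(d)$.

Given the current variable $M$, let $\bar W$ be the posterior mean and $W'$ a conditionally independent copy of $W$. Form the list $\mathcal L$ of all vectors $W_S'^\top u/2$ and $\bar W_S^\top u/2$. Here $|S|=n$, and $u$ ranges over a fixed $1/2$-net of the unit sphere of $\mathbb R^n$ of size at most $5^n$. The list has at most $e^\Lambda$ vectors, each of norm at most one. It is conditionally independent of $W$ given $M$.

Let $v_j\in\mathcal L$ maximize $\langle w_j-\bar w_j,v\rangle$. Stop if
$$
\sum_j\mathbb E\langle w_j-\bar w_j,v_j\rangle\le m/\sqrt T. \tag{5}
$$
Otherwise, append $\mathcal L$ and the indices of $v_1,\dots,v_m$ to $M$. This raises the mutual information by at most $m\Lambda$.

Let $\bar W^+$ be the new posterior mean. Since each $v_j$ is now known, the left side of (5) equals
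$$
\sum_j\mathbb E\langle\bar w_j^+-\bar w_j,v_j\rangle\le\sqrt m\,\big(\mathbb E\|\bar W^+\|_F^2-\mathbb E\|\bar W\|_F^2\big)^{1/2}.
$$
Each step therefore increases $\mathbb E\|\bar W\|_F^2$ by more than $m/T$. This quantity lies in $[0,m]$, so the procedure stops within $T$ steps. Call the result $M^*$. The added information is at most $Tm\Lambda=o(md)$.

For $U\in\{W',\bar W\}$, consider $y_j=\tau(Uw_j)-\tau(U\bar w_j)$. By the sparsity fact, $\|y_j\|\le3$ and $y_j$ is supported in a set $S$ of size $n$. Since $\tau$ is 1-Lipschitz,
$$
\|y_j\|\le\|U_S(w_j-\bar w_j)\|\le4\langle w_j-\bar w_j,v_j\rangle .
$$
Thus (5) gives $\sum_j\mathbb E\|y_j\|^2\le12m/\sqrt T=o(m)$.

The choice $U=W'$ bounds $\tau(WW'^\top)-\tau(\bar WW'^\top)$ row by row. The choice $U=\bar W$ bounds $\tau(\bar WW'^\top)-\tau(\bar W\bar W^\top)$ column by column, because $W'$ and $W$ have the same conditional law. The triangle inequality finishes the proof. ∎

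## Appendix C. Proof of Lemma 3: Mixing Neurons Does Not Help

Write $Q=\bar W\bar W^\top$ and $\Gamma=\mathbb E_\nu WW^\top$.

**An entropy inequality.** Multiply the rows of $W\sim\nu$ by independent radii distributed as $\chi_d/\sqrt d$, and call the result $Z$. Let $\gamma$ be the law of a matrix with independent $\mathcal N(0,1/d)$ entries. The divergence of the law of $Z$ from $\gamma$ equals $\mathrm{KL}(\nu\|\pi)$. With $\beta=\mathbb E\chi_d/\sqrt d\to1$,
$$
\mathbb EZ=\beta\bar W,\qquad\mathbb EZZ^\top=I+\beta^2(\Gamma-I).
$$

For an $m\times m$ matrix $P\succ0$, let $\gamma'$ be Gaussian with mean $\beta\bar W$ and independent columns of covariance $P^{-1}/d$. Nonnegativity of the divergence from $\gamma'$ gives $\mathrm{KL}(\nu\|\pi)\ge\mathbb E\ln\frac{d\gamma'}{d\gamma}(Z)$. Written out, this is
$$
\beta^2\operatorname{tr}(PQ)\le\frac2d\mathrm{KL}(\nu\|\pi)+\operatorname{tr}(P-I-\ln P)+\beta^2\operatorname{tr}\big(P(\Gamma-I)\big). \tag{6}
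$$
Suppose that each row $j$ of $P$ is supported in a set of size at most $n$ containing $j$. Then (1), applied row by row, bounds the last term by $m\delta\|P\|$.

**Choosing $P$.** The function $\xi'(r)/r$ is a polynomial, and $r_j\le\sqrt2$. Define
$$
\kappa_j=a_j^2\,\frac{\xi'(r_j)}{r_j},\qquad A=\operatorname{diag}(\kappa_j)\,\tau(Q),\qquad R=\frac{A+A^\top}2 .
$$
If $\ell=1$, then $\|\tau(Q)\|\le2$. If $\ell\ge2$, the symmetric matrix $\tau(Q)$ has entries bounded by one and at most $2/\eta^2$ nonzero entries per row. In both cases $\|R\|\le K$, with $K$ independent of $d$ and $\nu$.

Fix $\varepsilon>0$. Choose a polynomial $p$ with
$$
\max\{1,t/\lambda\}\le p(t)\le\max\{1,t/\lambda\}+\varepsilon\qquad\text{on }[-K,K],
$$
and set $P=p(R)$. The support condition is automatic for $\ell=1$. For $\ell\ge2$ it holds for large $d$, since $R$ has boundedly many nonzero entries per row and $p$ is fixed.

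Define the nondecreasing function
$$
\varphi(t)=\max_{0\le q<1}\{tq+\lambda\ln(1-q)\}.
$$
It equals $\lambda(u-1-\ln u)$ at $u=\max\{1,t/\lambda\}$. Hence
$$
\lambda\operatorname{tr}(P-I-\ln P)\le\operatorname{tr}\varphi(R)+\lambda\varepsilon m .
$$
Also $\lambda P\succeq R$, $Q\succeq0$ and $t\,\tau(t)\ge\tau(t)^2$, so
$$
\lambda\operatorname{tr}(PQ)\ge\operatorname{tr}(RQ)\ge\sum_j\kappa_jr_j^2 .
$$
The last sum is $O(m)$ and $\varepsilon$ is arbitrary. Thus (6) yields
$$
\sum_j\kappa_jr_j^2\le\frac{2\lambda}d\mathrm{KL}(\nu\|\pi)+\operatorname{tr}\varphi(R)+o(m). \tag{7}
$$

**Returning to single neurons.** Write $AA^\top=\sum_it_i^2u_iu_i^\top$, with singular values $t_1\ge t_2\ge\dots$ and an orthonormal basis $(u_i)$. The Fan–Hoffman inequality [22, Prop. III.5.1] says that the $i$-th largest eigenvalue of $(A+A^\top)/2$ is at most $t_i$. Therefore
$$
\operatorname{tr}\varphi(R)\le\sum_i\varphi(t_i)=\sum_j\sum_iu_{ij}^2\,\varphi(t_i). \tag{8}
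$$

Fix $j$ with $\kappa_j>0$. All degrees in $\xi$ are at least two, so $y\mapsto\xi(\sqrt y)$ is convex. Its tangent at $r_j^2$ gives
$$
a_j^2\xi(q)\ge a_j^2\xi(r_j)+\tfrac12\kappa_j(q^2-r_j^2).
$$
Combine this with $\lambda\ln(1-q)\le V(a_j)-a_j^2\xi(q)$ and maximize over $q$:
$$
\varphi(t)\le V(a_j)-a_j^2\xi(r_j)+\frac{\kappa_jr_j^2}2+\frac{t^2}{2\kappa_j}.
$$
Now $\sum_iu_{ij}^2=1$ and $\sum_iu_{ij}^2t_i^2=(AA^\top)_{jj}=\kappa_j^2r_j^2$. It follows that
$$
\sum_iu_{ij}^2\,\varphi(t_i)\le V(a_j)-a_j^2\xi(r_j)+\kappa_jr_j^2. \tag{9}
$$

If $\kappa_j=0$, then row $j$ of $A$ vanishes and $a_j^2\xi(r_j)=0$. In that case (9) reads $0\le V(a_j)$, which is true. Substituting (8) and (9) into (7) and cancelling $\sum_j\kappa_jr_j^2$ proves the lemma. ∎

## Appendix D. Proof of Theorem 1: Mean-Square Lower Bound

Take any code, with message $M$, and condition $W$ on $\mathcal G$. Expectations below refer to this conditional law. Let $M^*$, $\bar W$ and $W'$ come from Lemma 2, and let $\nu$ be the posterior given $M^*$. Then
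$$
\mathbb E\,\mathrm{KL}(\nu\|\pi)=I(W;M^*)+\ln\frac1{\pi(\mathcal G)}\le mdB\ln2+o(md).
$$
Orthogonal projection does not increase the error, and the posterior mean is the best estimator. So the risk of the code is at least
$$
\pi(\mathcal G)\big(\mathbb E\|F_W\|^2-\mathbb E\langle F_W,F_{W'}\rangle\big). \tag{10}
$$

Apply (2) with $W'=W$. By (1), the off-diagonal terms vanish for $\ell\ge2$ and large $d$. For $\ell=1$ they contribute at most $\xi(1)\delta^2$. Hence
$$
\|F_W\|^2\ge\frac1m\sum_ja_j^2\,\xi(1)-C\eta-o(1).
$$

For the second term of (10), use (2), the bound $|a_ia_j|\le(a_i^2+a_j^2)/2$, and exchangeability of $W$ and $W'$. Since $\sum_i|y_i|^k\le\|y\|^k$ for $k\ge2$,
$$
\mathbb E\langle F_W,F_{W'}\rangle\le\frac1m\,\mathbb E\sum_ja_j^2\,\xi\big(\|\tau(W'w_j)\|\big)+C\eta+o(1).
$$
The polynomial $\xi$ is Lipschitz on $[0,\sqrt2]$. By Lemma 2 and Cauchy–Schwarz, replacing $\|\tau(W'w_j)\|$ by $r_j$ changes the right side by $o(1)$. Lemma 3 then bounds it by
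$$
\frac1m\sum_jV(a_j)+2\lambda B\ln2+C\eta+o(1).
$$

Put $\mu=2\lambda\ln2$ and $q=1-4^{-b}$. Let $d\to\infty$, then $\eta\to0$, then $L\to\infty$. The series $\sum_kc_kq^k$ converges uniformly on $[0,1]$, so for every $\mu>0$,
$$
\liminf\mathcal R(B)\ge\mathbb E_{a\sim\rho}\min_{b\ge0}\{a^2\Delta_\ell(b)+\mu b\}-\mu B. \tag{11}
$$

The function $\mathcal D_\ell$ is convex, nonincreasing and tends to zero. If $\mathcal D_\ell(B)=0$ there is nothing to prove. Otherwise it has a subgradient $-\mu<0$ at $B$. For this $\mu$, every joint law with $a\sim\rho$ and $\mathbb Eb<\infty$ satisfies
$$
\mathbb E[a^2\Delta_\ell(b)+\mu b]\ge\mathcal D_\ell(\mathbb Eb)+\mu\,\mathbb Eb\ge\mathcal D_\ell(B)+\mu B .
$$
Taking $b$ to be the smallest pointwise minimizer shows that the right side of (11) is at least $\mathcal D_\ell(B)$. ∎

## Appendix E. Proof of Corollary 1: The Threshold Precision

We maximize $b\,(a^2G(b)/b-\mu)$, which vanishes at $b=0$. If it is nonnegative at some $b\in(0,B_{\rm thr})$, it is strictly larger at $B_{\rm thr}$. The sign of $a^2G(B_{\rm thr})/B_{\rm thr}-\mu$ decides whether a positive $b$ improves on zero. This proves the first two claims.

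For ReLU, write $G(b)=\zeta(q)$, with $q=1-4^{-b}$ and $\zeta(q)=\sum_{k>\ell}c_kq^k$. Then $G''$ has the sign of $(1-q)\zeta''-\zeta'$.

The second derivative of (3) is $(1-q^2)^{-1/2}/(2\pi)$. Hence $\zeta''(q)=q^{2i}g(q)$ for some $i\ge0$, where $g$ is a series in $q^2$ with positive decreasing coefficients. Thus $g$ increases, while $(1-q^2)g$ and therefore $(1-q)g$ decrease. The ratio
$$
\frac{\zeta'(q)}{(1-q)\zeta''(q)}=\frac{q\int_0^1u^{2i}g(qu)\,du}{(1-q)g(q)}
$$
then increases from $0$ to $\infty$. So $G$ is first convex and then concave.

Its least concave majorant is the tangent from the origin up to $B_{\rm thr}$, followed by $G$ itself. For $|a_j|=1$, (DR) equals $\Delta_\ell(0)$ minus this majorant. ∎

## Appendix F. Proof of Theorem 2: Uniform Lower Bound

Constants in this appendix depend only on $\alpha$.

**The networks.** Fix an odd integer $k\ge4\alpha$. Let
$$
p=k\lceil m^{1/k}\rceil\le2k\min\{m,d\}^{1/4},\qquad d'=d-p,\qquad\gamma=(kp)^{-1/2}.
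$$
Since $\binom pk\ge m$, we can choose distinct $k$-subsets $S_1,\dots,S_m$ of $\{1,\dots,p\}$. Put $u_j=\mathbf 1_{S_j}/\sqrt k$.

Let $\mathcal V$ consist of the matrices $V$ whose $m$ rows lie in the unit ball of $\mathbb R^{d'}$ and satisfy $|v_i^\top v_j|\le\gamma^2/2$ for $i\ne j$. Independent uniform rows violate this condition with probability at most $m^2e^{-d'\gamma^4/8}$, which is at most $1/2$ for large $d$. Hence $\operatorname{vol}(\mathcal V)\ge\frac12(2/\sqrt{d'})^{md'}$. Define
$$
g_V(z,y)=\sum_j(u_j^\top z+v_j^\top y)_+,\qquad\text{so that }g_V/\sqrt{2m}\in\mathcal F_m .
$$

For a unit vector $y$, let $J=\{j:|v_j^\top y|\ge\gamma\}$. With suitable signs,
$$
|J|^2\gamma^2\le\Big\|\sum_{j\in J}\pm v_j\Big\|^2\le|J|+|J|^2\gamma^2/2 ,
$$
so $|J|\le2kp$.

**Recovering the weights.** Let $V,V'\in\mathcal V$ and $D=V-V'$, with rows $D_j$. Suppose that $|g_V-g_{V'}|\le\theta$ whenever $\|z\|,\|y\|\le1$.

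For $z\in\{\pm p^{-1/2}\}^p$ we have $|u_j^\top z|\ge\gamma$, because $k$ is odd. The function $\chi_j(z)=\mathbf 1\{u_j^\top z>0\}$ is a majority on $S_j$. Its Walsh coefficient at $S_j$ has modulus $2^{-k}\binom{k-1}{(k-1)/2}\ge2^{-k}$, and every other $\chi_i$ has coefficient zero there. By Parseval's identity, some such $z$ satisfies
$$
\Big\|\sum_j\chi_j(z)D_j\Big\|\ge2^{-k}\|D\|_F .
$$

Let $y$ be a unit vector along this sum. At $(z,\gamma y)$, each neuron of both networks equals $\chi_j(z)$ times its input. At $(z,y)$ this fails for at most $4kp$ indices, and each such index changes the difference by at most $\|D_j\|$. These two inputs give
$$
\|D\|_F\le2^k\theta/\gamma,\qquad\|D\|_F\le2^k\big(\theta+4kp\max_j\|D_j\|\big). \tag{12}
$$

**Counting.** A code with uniform error $\varepsilon$ splits $\mathcal V$ into at most $2^{mdB}$ cells. By homogeneity of $g_V-g_{V'}$, (12) holds within each cell with $\theta=4\varepsilon\sqrt m$.

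Fix $V^0$ in a cell. By the first inequality, for any $V$ in that cell, only $O(p^3)$ rows of $V-V^0$ have norm above $\theta/p$. Subdivide the cell by recording these rows and their values to accuracy $\theta/p$. The number of subcells is at most
$$
2^m\exp\big(Cp^3d'\ln p\big)\le e^{Cmd'} .
$$
Within a subcell, $\max_j\|D_j\|\le2\theta/p$. The second inequality then gives $\|D\|_F\le C\theta$. So each subcell lies in a ball of volume at most $(C\varepsilon/\sqrt{d'})^{md'}$.

Comparing volumes gives $2^{mdB}(C\varepsilon)^{md'}\ge1$. For $B\le\sqrt d$ and large $d$, we have $Bd/d'\le B+1$. Hence $\varepsilon\ge c\,2^{-B}$, which proves the theorem for $B\ge1$.

For $1/m\le B<1$, put $m'=\lceil Bm\rceil$ and $r=\lfloor m/m'\rfloor\ge1/(4B)$. Repeating each neuron $r$ times, with its weights divided by $\sqrt r$, shows that $\sqrt r\,\mathcal F_{m'}\subset\mathcal F_m$. Therefore $\mathcal E_m(B)\ge\sqrt r\,\mathcal E_{m'}(1)\ge c/\sqrt B$. ∎

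## Appendix G. Proof of Theorem 3: PQS Guarantee

Fix $\varepsilon\in(0,B)$. Choose a joint law in (DR) with $\mathbb Eb\le B-\varepsilon$ and value at most $\mathcal D_\ell(B-\varepsilon)+\varepsilon$. By truncating and rounding $b$ down, we may assume that it takes finitely many values. Since $m\to\infty$, we can assign $b_j$ so that the empirical law of $(|a_j|,b_j)$ converges to this law.

**The neurons.** Consider a value $b>0$. By Shannon's rate–distortion theorem, there are a block length $n_0$ and a quantizer $\mathsf Q$ with at most $n_0(b+\varepsilon/2)$ bits such that
$$
\mathbb E\|g-\mathsf Q(g)\|^2\le n_04^{-b}\qquad\text{for }g\sim\mathcal N(0,I_{n_0}).
$$
Replace its points by the centroids of their cells. Then $\mathbb E\langle g,\mathsf Q(g)\rangle=\mathbb E\|\mathsf Q(g)\|^2=n_0q$ for some $q\in[1-4^{-b},1]$.

The encoder multiplies $w_j$ by an independent $\chi_d$ radius, which makes it standard Gaussian. It applies $\mathsf Q$ to consecutive blocks and sets leftover coordinates to zero. Let $\hat w_j$ be the normalized result. The law of large numbers gives $w_j^\top\hat w_j\to\sqrt{q_j}$ in probability. For $b_j=0$, put $q_j=0$.

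The errors $e_j(x)=\sigma_1(w_j^\top x)-\sigma_{q_j}(\hat w_j^\top x)$ are independent. By dominated convergence, uniformly in $j$,
$$
\mathbb E\|e_j\|^2=\sum_{k>\ell}c_k\big[1-2q_j^{k/2}\,\mathbb E(w_j^\top\hat w_j)^k+q_j^k\big]\le\Delta_\ell(b_j)+o(1).
$$
Let $f_0$ be the sum of $m^{-1/2}\sum_ja_j\mathbb Ee_j$ and the part of $\mathbb Ef_W$ of degree at most $\ell$. The error above degree $\ell$ is then $m^{-1/2}\sum_ja_j(e_j-\mathbb Ee_j)$. Its mean square is at most $m^{-1}\sum_ja_j^2\Delta_\ell(b_j)+o(1)$.

**The polynomial.** The centered low-degree part $p$ lies in a space of dimension $N\le(d+1)^\ell=o(md)$. It is a normalized sum of independent, bounded, centered vectors, so $\mathbb E\|p\|^4\le C$.

Fix $R\ge1$. If $\|p\|\le R$, round its orthonormal coordinates toward zero to multiples of $1/(R\sqrt N)$. Otherwise send zero. Rice coding uses $N(2\log_2R+4)=o(md)$ bits, and the mean-square error is $O(R^{-2})$.

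The total length is at most $mdB$ for large $d$, and the encoder's randomness can be fixed without increasing the risk. Let $d\to\infty$, then $R\to\infty$, then $\varepsilon\to0$. Continuity of the convex function $\mathcal D_\ell$ at $B>0$ proves the theorem.

**The remark in §4.1.** For arbitrary directions, send the $m$ signs and quantize after a shared Haar rotation. Each $\mathbb E\|e_j\|^2$ is unchanged. The random signs cancel all cross terms and bound the fourth moment of the low-degree part, so no centering is needed. The lower bound follows from Theorem 1, which holds for every choice of signs. ∎

## Appendix H. Proof of Theorem 4: MLR Guarantee

**Lemma 4.** Let $e_1,\dots,e_N\in\mathbb R^d$ have independent centered entries bounded by $h$. Let $u_j$ be arbitrary vectors, possibly depending on the $e_j$. Let $\epsilon_j$ be independent random signs, independent of both. Then
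$$
\mathbb E\sup_{\|x\|\le1}\Big|\sum_j\epsilon_j\big[(x^\top(u_j+e_j))_+-(x^\top u_j)_+\big]\Big|\le Ch\sqrt{Nd}.
$$

*Proof.* The bracket equals $\int_0^1\mathbf 1\{x^\top(u_j+te_j)>0\}\,x^\top e_j\,dt$. It therefore suffices to bound
$$
\mathbb E\max_{\chi\in\mathcal H}\Big\|\sum_j\epsilon_j\chi_je_j\Big\|,
$$
where $\mathcal H\subset\{0,1\}^N$ has VC dimension at most $d$ and is independent of the signs.

Let $\Lambda_r$ be the largest operator norm of a matrix formed by at most $r$ of the $e_j$. Hoeffding's inequality and a net argument give, for $1\le r\le N$,
$$
\mathbb E\Lambda_r\le Ch\sqrt{d+r\ln(eN/r)}.
$$
If $N\le d$, the bound $\sqrt N\Lambda_N$ suffices.

Otherwise put $r_i=2^{-i}N$ for $0\le i\le I=\lfloor\log_2(N/d)\rfloor$. By the VC covering theorem [21, §8.3], $\mathcal H$ has a net of Hamming radius $r_i$ and size at most $e^{Cd(i+1)}$. Chain through these nets, starting from the zero vector.

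A link at level $i$ has at most $3r_i$ nonzero entries. Condition on the $e_j$ and $u_j$, and take the maximum over links and over a $1/2$-net of the sphere. The expected contribution of level $i$ is at most
$$
C\sqrt{d(i+1)}\;\mathbb E\Lambda_{3r_i}\le Ch\,(i+1)2^{-i/2}\sqrt{Nd}.
$$
These bounds are summable. Since $d\le r_I\le2d$, the final remainder contributes at most $\sqrt{r_I}\,\mathbb E\Lambda_{r_I}\le Ch\sqrt{Nd}$. ∎

**The error for $B\ge23$.** Let $D_{ij}(x)=(x^\top w_j^{(i)})_+-(x^\top w_j^{(i-1)})_+$. Telescoping gives
$$
\hat f-f=\sum_{i\ge1}\sum_js_j\big(2^i\mathbf 1\{N_j\ge i\}-1\big)D_{ij}.
$$
At level $i$, symmetrize over the indicators and apply Lemma 4 to the selected neurons. Their expected number is $2^{-i}m$. Their increments have independent centered entries bounded by $3\cdot2^{-i}h$. Hence
$$
\mathbb E\sup_{\|x\|\le1}|\hat f-f|\le C\sum_{i\ge1}2^i\cdot2^{-i}h\sqrt{2^{-i}md}\le C\,2^{-B}.
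$$

**The length.** Since $\mathbb EN_j=1$, Markov's inequality shows that, with probability at least $1/2$, both $\sum_jN_j\le4m$ and the error is at most $4C\,2^{-B}$. On this event:

- The integer array $W^{(0)}/h$ has norm at most $2^{B-22}\sqrt{md}$, so Rice coding uses at most $md(B-18)$ bits.
- Each increment entry takes one of five values, so the increments use at most $12md$ bits.
- The signs and the depths, written in unary, use at most $6m$ bits.

The total is at most $mdB$. The decoded network has at most $m+\sum_jN_j\le5m$ neurons.

**The case $B<23$.** Let $m'=\lfloor Bm/23\rfloor$ and $A=\sum_j\|w_j\|\le\sqrt m$. If $m'=0$ or $A=0$, return zero. The error is then at most $A\le\sqrt{23/B}$.

Otherwise sample $m'$ neurons independently with probabilities $\|w_j\|/A$, and rescale each to norm $A/m'$. The sampled network is unbiased. By symmetrization and the contraction inequality, its expected uniform error is at most $4A/\sqrt{m'}$. The error is therefore at most $8\sqrt{m/m'}$ with probability at least $1/2$.

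The sampled network belongs to $\sqrt{m/m'}\,\mathcal F_{m'}$. Encoding it with $23$ bits per weight gives total error $C\sqrt{m/m'}\le C/\sqrt B$, with probability at least $1/4$ overall.

The decoder uses no randomness. Choosing a successful message for each $f$ proves the bound on $\mathcal E_m(B)$. ∎
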